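# Distributed Q-Learning with State Tracking: A Counterexample and a Short Convergence Proof for a Corrected Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Lin, Jafarkhani and Zhang state that their state tracking based Q-learning algorithm (ST-Q) converges to the globally optimal Linear Quadratic Regulator (LQR) of a multi-agent network. We show that this theorem is false as stated, so no proof at full strength exists. In a two-agent example satisfying all of its assumptions, every controller stays a fixed distance from the optimum, for every admissible evaluation length. We then prove the intended conclusion for a corrected algorithm, in which agents relay time-stamped samples, evaluate the total cost, and improve the policy less often. Its controllers are all stabilizing and converge geometrically to the optimum. The proof is self-contained and consists of two elementary lemmas and one induction.

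## 1 Introduction

In networked control, physically coupled agents often have to minimize a common cost without a model or a coordinator. For linear dynamics and quadratic costs, Wang, Lin, Jafarkhani and Zhang [1] propose the following approach. Each agent estimates the global state by averaging with its neighbors, fits a Q-factor to its own stage cost, and improves its own controller. Their main result [1, Theorem 1] asserts that the controllers approach the centralized optimum.

There is a basic obstruction. Multiplying one agent's cost by a positive constant leaves every controller produced by ST-Q unchanged, whereas the centralized optimum generally moves. To turn this observation into a disproof, one must exhibit a run that satisfies the excitation and step size assumptions of [1] at every iteration. We do so, and then repair the algorithm.

Our contributions are the following.

- **A counterexample (Theorem 2).** Theorem 1 of [1] fails for two scalar agents with positive definite costs and exact knowledge of the global state. The full observation result [1, Lemma 1] fails on the same example.
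- **A corrected theorem (Theorem 1).** After three changes to the algorithm, the conclusion claimed in [1] holds for the same plants, costs, graphs and initial controllers. The excitation assumption is now imposed on the regressors of the corrected algorithm. One fixed evaluation length serves all accuracies, and the convergence is geometric.
- **A short proof.** The corrected Bellman equation is exact whatever input is applied. The proof therefore needs no consensus estimate and no comparison between two learning trajectories, which are the subjects of Appendices C and D of [1].

## 2 Related Work

**Policy Iteration for LQR.** Hewer [2] proved convergence of exact policy iteration. Bradtke, Ydstie and Barto [3] treated Q-factors estimated from data, and our induction on the policy error and the estimation error follows their plan. Lee [4] obtained exponential convergence through matrix inequalities of the kind used in our Lemma 2. The eigenvector arguments in that lemma are standard in Riccati theory [5]. Inexact policy iteration is analyzed in [6, 7, 8], and Q-learning from one stored batch in [9]. Our Lemma 1 combines the energy inequality for the LMS filter [10] with the usual persistent excitation argument [11]. We claim no novelty for these tools.

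**Multi-Agent Reinforcement Learning.** Agents who minimize their own costs play a general-sum game (see, e.g., [12]). Our scaling observation is an algorithmic form of the familiar fact that rescaling a player's cost preserves best responses. Olsson, Zhang, Tegling and Li [13] work with individual Q-functions that depend on the global state and input, and sum them before updating the policy. Barzegaran, Han and Jafarkhani [14] align delayed state information in time for learning, as our corrected scheme does. We know of no earlier counterexample to [1, Theorem 1], and of no other proposed proof of it.

## 3 Problem Formulation

### 3.1 Notation

Norms are Euclidean for vectors and spectral for matrices, and $\preceq$ is the semidefinite order. The vector $y(x,u)$ lists the monomials of degree two in the entries of $[x;u]$. Each coefficient vector $\theta$ determines a symmetric matrix $H$ through $y(x,u)^\top\theta=[x;u]^\top H[x;u]$. When the input block $H_{22}$ is invertible, we put
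$$\Gamma(\theta)=-H_{22}^{-1}H_{21}.$$

### 3.2 Multi-Agent LTI System Model

Agent $i\in\{1,\dots,L\}$ has dynamics and stage cost
$$x_i(t+1)=\sum_jA_{ij}x_j(t)+B_iu_i(t),\qquad g_i(t)=x_i(t)^\top P_ix_i(t)+u_i(t)^\top R_iu_i(t),$$
where $P_i,R_i\succeq0$. Stacking gives $X(t+1)=AX(t)+BU(t)$ and the total stage cost $g=\sum_ig_i=X^\top PX+U^\top RU$. The matrices $A$ and $B$ are unknown. As in [1], a controller $K$ is *stabilizing* if $A_K=A+BK$ has spectral radius less than one.

**Assumption 1 (Stabilizability).** The pair $(A,B)$ is stabilizable.

### 3.3 Distributed LQR Control

The objective is to minimize $\sum_{t\ge0}g(t)$. The target in [1] is
$$K^*=-G^{-1}B^\top SA,\qquad G=R+B^\top SB,$$
where $S\succ0$ solves $S=P+A^\top SA-A^\top SBG^{-1}B^\top SA$. The existence of $S$ and the invertibility of $G$ are part of this formulation, and we assume nothing more about the costs. Agent $i$ seeks the block row $K_i^*$. It communicates only with its neighborhood $\mathcal N_i\ni i$ in an undirected graph $\mathcal G^c$.

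## 4 Distributed Q-learning with State Tracking

### 4.1 Global State based Q-Learning

For a stabilizing $K$, let $S_K$ be the unique solution of $S_K=P+K^\top RK+A_K^\top S_KA_K$. Let $\theta(K)$ be the coefficient vector of
$$Q_K(X,U)=X^\top PX+U^\top RU+(AX+BU)^\top S_K(AX+BU).$$
Since $Q_K(X,KX)=X^\top S_KX$, every transition satisfies
$$g(t)=\big[y(X(t),U(t))-y(X(t+1),KX(t+1))\big]^\top\theta(K),\tag{1}$$
regardless of how $U(t)$ was chosen.

### 4.2 The ST-Q Algorithm

In [1], agent $i$ holds an estimate $Z_i(t)$ of $X(t)$. Its blocks indexed by $\mathcal N_i$ are exact. The others are averages of the neighbors' estimates, with weights $W=[w_{ij}]$. In particular, $Z_i=X$ on a complete graph.

Policy iteration $q$ occupies one *window* of $N$ time steps. At each step, agent $i$ applies
$$u_i(t)=K_{iq}Z_i(t)+\eta_i(t),\tag{2}$$
where $\eta_i$ is excitation noise. It then computes
$$\begin{aligned}\phi_i(t)&=y(Z_i(t),u_i(t))-y(Z_i(t+1),K_{iq}Z_i(t+1)),\\ \hat\theta_i&\leftarrow\hat\theta_i-\alpha\phi_i(t)\big(\phi_i(t)^\top\hat\theta_i-g_i(t)\big).\end{aligned}\tag{3}$$
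The estimate starts at zero and is carried from one window to the next. Its value $\hat\theta_{iq}$ at the end of window $q$ gives $K_{i(q+1)}=\Gamma(\hat\theta_{iq})$. We write $K_q$ for the stacked controller and omit the stopping rule, which only truncates the sequence.

Both signs of the feedback in (2) occur in [1]. We take the one consistent with $\Gamma$ and $K^*$. Our counterexample works for either.

### 4.3 The Corrected Algorithm

We keep the state tracker, the control law (2), the gradient step and the warm start from zero. We make three changes.

1. **Relay samples.** Agent $j$ sends out the record $(j,t,x_j(t),u_j(t),g_j(t))$, and every agent forwards each new record once. A record travels one edge per step, so a message holds at most $L$ records. On a connected graph, all agents know $X(t)$, $U(t)$, $g(t)$ and $X(t+1)$ by time $t+L$. The rows of $K_1$ are relayed in the same way.

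2. **Evaluate the total cost.** Every agent processes the completed samples in order, using
$$\begin{aligned}\phi(t)&=y(X(t),U(t))-y(X(t+1),K_qX(t+1)),\\ \hat\theta&\leftarrow\hat\theta-\alpha\phi(t)\big(\phi(t)^\top\hat\theta-g(t)\big).\end{aligned}\tag{4}$$

3. **Improve after $T$ windows.** Iteration $q$ consists of $T$ windows, followed by $L$ steps in which the last records arrive. The resulting estimate $\hat\theta_q$ gives $K_{q+1}=\Gamma(\hat\theta_q)$.

All agents process the same data, so they hold the same $\hat\theta_q$ and $K_q$. Agent $i$ uses block row $i$ of $K_q$ in (2).

## 5 Convergence Analysis

The remaining assumptions of [1] are as follows.

**Assumption 2 (Connectivity).** $\mathcal G^c$ is fixed and connected.

**Assumption 3 (Weights).** $W$ is doubly stochastic, and $w_{ij}>0$ exactly when $j\in\mathcal N_i$.

**Assumption 4 (Decaying Excitation).** At position $p$ of a window, the noise has the form $c^p\beta(t)$ with $0<c<1$. There are constants $0<\mu\le M<\infty$ such that the regressors of every window satisfy
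$$\mu I\preceq\sum_t\phi(t)\phi(t)^\top\preceq MI.\tag{5}$$

**Assumption 5 (Step Size).** $0<\alpha<1/M$.

For ST-Q, (5) refers to each $\phi_i$, with $X$ in place of $Z_i$. For the corrected algorithm it refers to the regressors in (4). The statement in question is the following.

**Claim ([1, Theorem 1]).** *Under Assumptions 1–5, if $K_1$ is stabilizing, then for each $\varepsilon_K>0$ there are $N$ and $q$ such that ST-Q produces stabilizing controllers with $\|K_{iq}-K_i^*\|\le\varepsilon_K$ for all $i$.*

Section 6 disproves the Claim. Here we prove its conclusion for the corrected algorithm, using one lemma for evaluation and one for improvement.

**Lemma 1 (One Window of Gradient Steps).** *Let $\phi_0,\dots,\phi_{N-1}\in\mathbb R^d$ satisfy (5), and let $0<\alpha<1/M$. Suppose that $e_{p+1}=e_p-\alpha\phi_p(\phi_p^\top e_p-r_p)$ for real numbers $r_p$. Then*

*(a) $\|e_{p+1}\|^2\le\|e_p\|^2+\alpha r_p^2$;*

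*(b) $\|e_N\|^2\le\big(1-\frac{\alpha\mu}{8d}\big)\|e_0\|^2+2\alpha\sum_pr_p^2$.*

*Proof Sketch.* Up to the residual $r_p$, each step lowers $\|e_p\|^2$ by at least $\alpha(\phi_p^\top e_p)^2$. By (5), these decrements cannot all be small. Appendix A gives the full proof.

**Lemma 2 (Contraction of Policy Improvement).** *Under Assumption 1, $K^*$ is stabilizing. Moreover, there are constants $\gamma\in[0,1)$ and $C>0$, and a smooth function $V\ge0$ on the open set of stabilizing controllers, such that*

*(a) $\|K-K^*\|^2\le CV(K)$ and $\|\theta(K)-\theta(K^*)\|\le CV(K)$;*

*(b) every sublevel set of $V$ is compact;*

*(c) $K'=\Gamma(\theta(K))$ is defined and stabilizing, and $V(K')\le\gamma V(K)$.*

*Proof Sketch.* Completing the square gives $S_{K'}-S\preceq A_{K^*}^\top(S_K-S)A_{K^*}$. Hence a weighted trace of $S_K-S$ contracts. Appendix B gives the full proof.

**Theorem 1 (Convergence of the Corrected Algorithm).** *Let Assumptions 1–5 hold for the corrected algorithm, and let $K_1$ be stabilizing. There are $T_0$, $C_0$ and $\sigma<1$ such that, for every $T\ge T_0$, all controllers $K_q$ are defined and stabilizing, and*
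$$\|K_{iq}-K_i^*\|\le C_0\,\sigma^{q/2}\qquad\text{for all }i\text{ and }q.$$

*Proof.* Put $a=V(K_1)+1$, $\mathcal K=\{K:V(K)\le a\}$ and $\sigma=(1+\gamma)/2$. The function $V\circ\Gamma$ is smooth on the open set of those $\theta$ for which $\Gamma(\theta)$ is defined and stabilizing. By Lemma 2, this open set contains the compact set $\theta(\mathcal K)$. It therefore contains a closed $\delta$-neighborhood of $\theta(\mathcal K)$, on which the gradient of $V\circ\Gamma$ is bounded by some $b>0$. With $h=\min\{\delta,(\sigma-\gamma)a/b\}$, we obtain
$$V(\Gamma(\theta))\le\gamma V(K)+b\|\theta-\theta(K)\|\quad\text{if }K\in\mathcal K\text{ and }\|\theta-\theta(K)\|\le h.\tag{6}$$

If $K_q$ is stabilizing, then by (1) the error $\hat\theta-\theta(K_q)$ obeys Lemma 1 with $r_p=0$. Writing $\rho=(1-\alpha\mu/(8d))^{1/2}<1$ and $\hat\theta_0=0$, we get
$$\|\hat\theta_q-\theta(K_q)\|\le\rho^T\|\hat\theta_{q-1}-\theta(K_q)\|.\tag{7}$$

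Choose $T_0$ so that $\rho^{T_0}\|\theta(K_1)\|\le h$ and $\rho^{T_0}(h+2Ca)\le\sigma h$. We show by induction that $K_q$ is stabilizing and
$$V(K_q)\le a\sigma^{q-1},\qquad\|\hat\theta_q-\theta(K_q)\|\le h\sigma^{q-1}.\tag{8}$$
For $q=1$ this follows from (7). If it holds for $q$, then $K_{q+1}$ is defined and stabilizing, and (6) gives
$$V(K_{q+1})\le(\gamma a+bh)\sigma^{q-1}\le a\sigma^q.$$
Lemma 2(a) now gives $\|\theta(K_q)-\theta(K_{q+1})\|\le2Ca\sigma^{q-1}$. Hence, by (7),
$$\|\hat\theta_{q+1}-\theta(K_{q+1})\|\le\rho^T(h+2Ca)\sigma^{q-1}\le h\sigma^q.$$
This proves (8). Finally, Lemma 2(a) gives $\|K_q-K^*\|^2\le Ca\sigma^{q-1}$. ∎

**Remark (One informative window suffices).** Since (1) holds for all inputs, the agents may replay a single stored window throughout. Suppose its vectors $y(X(t),U(t))$ span $\mathbb R^d$, and let $K$ be stabilizing. A quadratic form $Q$ whose coefficients are orthogonal to all the regressors then satisfies $Q(X,U)=Q(X^+,KX^+)$ identically, where $X^+=AX+BU$. Iterating along the stable closed loop gives $Q=0$.

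The sum in (5) is therefore positive definite, and by compactness (5) holds uniformly on $\mathcal K$. The proof uses (5) only on $\mathcal K$, which does not depend on $\alpha$ or $T$. With replay, this one rank condition thus replaces Assumption 4 for all sufficiently small $\alpha$.

## 6 A Counterexample

### 6.1 Setup

Take two scalar agents joined by an edge, with all $w_{ij}=1/2$, so that $Z_i=X$. For a small $\epsilon>0$, let
$$A=\frac14\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad B=\epsilon^2I,\qquad g_1=\epsilon^6x_1^2+u_1^2,\qquad g_2=\lambda(\epsilon^6x_2^2+u_2^2),$$
with $\lambda=\epsilon^{-11}$. Set $X(0)=Z_i(0)=0$, $K_1=0$ and $\alpha=1-\epsilon^3/2$. Since $\|A\|=1/2$, the controller $K_1$ is stabilizing and Assumptions 1–3 hold.

Define the column vectors
$$v_0=0,\quad v_1=(1,1),\quad v_2=0,\quad v_3=v_4=(\epsilon,0),\quad v_5=(0,\epsilon),\quad v_p=0\ \ (p\ge6).$$
At position $p=0,\dots,N-1$ of every window, inject the noise $\nu_p=v_{p+1}-Av_p$. Its first six values are
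$$(1,1),\quad(0,0),\quad\epsilon(1,0),\quad\epsilon(\tfrac34,\tfrac14),\quad\epsilon(-\tfrac14,\tfrac54),\quad\epsilon(\tfrac14,-\tfrac14),$$
and the rest are zero. For any $c\in(0,1)$, this noise has the form $c^p\beta(t)$ with $\beta$ bounded.

The regressors lie in $\mathbb R^6$, so (5) is impossible for $N<6$, whatever the noise. We treat every $N\ge6$.

### 6.2 Non-convergence of ST-Q Learning

**Lemma 3 (Scale Invariance).** *On any plant, multiplying $g_i$ by a positive constant changes none of the states, inputs, regressors or controllers of ST-Q.*

*Proof.* Use induction on time. The estimate $\hat\theta_i$ starts at zero, and the update (3) is linear in $(\hat\theta_i,g_i)$. Hence $\hat\theta_i$ is multiplied by the same constant. It affects the run only through $\Gamma(\hat\theta_i)$, which is invariant under scaling. ∎

**Lemma 4 (The Controllers Stay Small).** *For all sufficiently small $\epsilon$ and every $N\ge6$, the run of ST-Q above is defined for all $q$ and satisfies $\|K_q\|\le\epsilon^3$. Assumptions 4 and 5 hold, with $\mu$ and $M$ independent of $N$ and $q$.*

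*Proof Sketch.* By Lemma 3 we may take $\lambda=1$, so that both costs are close to $u_i^2$. The first sample brings $\hat\theta_i$ close to the coefficient vector of $u_i^2$, and Lemma 1 keeps it there. Appendix C gives the full proof.

**Theorem 2 (Failure of ST-Q).** *Fix a sufficiently small $\epsilon$. For every $N\ge6$, the example satisfies Assumptions 1–5 with $K_1$ stabilizing, and yet*
$$\max_i\|K_{iq}-K_i^*\|>\tfrac12\qquad\text{for all }q.$$
*Hence the Claim is false.*

*Proof.* The assumptions hold by Lemma 4. Since $P,R\succ0$, the controller $K^*$ exists and is optimal from every initial state. Consider the initial state $(1,0)$.

The input $U(0)=(-1/(2\epsilon^2),0)$, followed by zero inputs, gives $X(1)=(-\frac14,-\frac14)$ and $X(2)=0$. As $P_2=\epsilon^{-5}$, its total cost is
$$\tfrac{17}{16}\epsilon^6+\tfrac14\epsilon^{-4}+\tfrac1{16}\epsilon^{-5}=\epsilon^{-5}\big(\tfrac4{64}+O(\epsilon)\big).$$
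Any feedback with $\|K\|\le1$ gives $x_2(1)=-\frac14+O(\epsilon^2)$ and $x_2(2)=-\frac18+O(\epsilon^2)$. Its cost is at least $\epsilon^{-5}(\frac5{64}-O(\epsilon^2))$, so it is not optimal.

Thus $\|K^*\|>1$, and some row of $K^*$ has norm greater than $1/\sqrt2$. By Lemma 4, every row of every $K_q$ has norm at most $\epsilon^3$. ∎

### 6.3 Where the Original Argument Fails

The example has no tracking error, so it also refutes [1, Lemma 1]. Two steps leading to that lemma are invalid.

First, [1, Section 4.1] treats the cost-to-go of agent $i$ as a function of $x_i$ alone, and identifies $K_i^*$ with the minimizer of the local Q-factor. This ignores the effect of $u_i$ on the other agents' future costs.

Second, [1, Appendix B] uses that $\Pi=\prod_{p<N}(I-\alpha\phi_p\phi_p^\top)$ tends to zero as $N\to\infty$. However, (5) gives $\|\phi_p\|^2\le M$ and $\sum_p\|\phi_p\|^2\le dM$. By Bernoulli's inequality,
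$$\det\Pi=\prod_p(1-\alpha\|\phi_p\|^2)\ge\prod_p(1-\alpha M)^{\|\phi_p\|^2/M}\ge(1-\alpha M)^d.$$
Hence $\|\Pi\|\ge1-\alpha M>0$ for every $N$. This is why the corrected algorithm uses several windows per iteration.

## 7 Conclusions and Future Work

The convergence theorem of [1] does not hold, because ST-Q cannot detect the relative weights of the agents' costs. When agents relay their samples and evaluate the total cost over enough windows, the intended conclusion follows from a short argument.

The repair has a price. Each agent sees delayed global data and solves a regression in all the inputs, which must be jointly excited. Also, Theorem 1 concerns the learned controllers: it shows that $A+BK_q$ is stable, and makes no claim about the loop closed through the estimates $Z_i$. Stability of that loop, and repairs that share less information, are natural next questions.

## Appendix

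### A Proof of Lemma 1

Put $s_p=\phi_p^\top e_p$, and regard $s$ and $r$ as vectors in $\mathbb R^N$. Since $\alpha\|\phi_p\|^2\le1$,
$$\|e_{p+1}\|^2\le\|e_p\|^2-2\alpha s_p(s_p-r_p)+\alpha(s_p-r_p)^2=\|e_p\|^2-\alpha s_p^2+\alpha r_p^2.\tag{9}$$
This gives (a).

The upper bound in (5) gives $\sum_p\|\phi_p\|^2\le dM$ and
$$\|e_0-e_p\|=\alpha\Big\|\sum_{k<p}\phi_k(s_k-r_k)\Big\|\le\alpha\sqrt M\,\|s-r\|.$$
Write $\phi_p^\top e_0=s_p+\phi_p^\top(e_0-e_p)$. The lower bound in (5) and $\alpha M<1$ yield
$$\sqrt\mu\,\|e_0\|\le\Big(\sum_p(\phi_p^\top e_0)^2\Big)^{1/2}\le\|s\|+\sqrt d\,\|s-r\|\le2\sqrt d\,(\|s\|+\|r\|).$$
Hence $\|s\|^2\ge\frac\mu{8d}\|e_0\|^2-\|r\|^2$. Summing (9) over $p$ and inserting this bound gives (b). ∎

### B Proof of Lemma 2

Write $A_*=A_{K^*}$ and $\mathcal F_K(Y)=P+K^\top RK+A_K^\top YA_K$. The map $\mathcal F_K$ preserves the semidefinite order. For stabilizing $K$, its iterates converge to $S_K$ from any starting matrix.

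For $Y\succeq S$, put $G_Y=R+B^\top YB\succeq G\succ0$ and $K_Y=-G_Y^{-1}B^\top YA$. Completing the square gives
$$\mathcal F_K(Y)=\mathcal F_{K_Y}(Y)+(K-K_Y)^\top G_Y(K-K_Y).\tag{10}$$
We have $K_S=K^*$, and the Riccati equation reads $\mathcal F_{K^*}(S)=S$. Applying (10) at $S$ therefore gives, for all $K$ and $Y$,
$$\mathcal F_K(Y)-S=A_K^\top(Y-S)A_K+(K-K^*)^\top G(K-K^*).\tag{11}$$

**$K^*$ is stabilizing.** Suppose $A_*v=zv$ with $v\ne0$ and $|z|\ge1$. From $S=\mathcal F_{K^*}(S)$,
$$(1-|z|^2)\,\bar v^\top Sv=\bar v^\top(P+K^{*\top}RK^*)v.$$
Both sides must vanish, so $|z|=1$, $Pv=0$ and $RK^*v=0$. The identity $B^\top SA_*=-RK^*$ gives $B^\top Sv=0$. Then $Sv=A_*^\top SA_*v=zA^\top Sv$, with $Sv\neq0$. Thus $1/z$ is an eigenvalue of $A_K^\top$ for every $K$, contrary to Assumption 1.

**A stability test.** *If $Y\succeq S$ and $\mathcal F_K(Y)\preceq Y$, then $K$ is stabilizing and $S_K\preceq Y$.* Indeed, suppose $A_Kv=zv$ with $|z|\ge1$. By (11),
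$$\|G^{1/2}(K-K^*)v\|^2\le(1-|z|^2)\,\bar v^\top(Y-S)v\le0.$$
So $Kv=K^*v$, whence $A_*v=zv$ and $v=0$. Iterating $\mathcal F_K$ from $Y$ then gives $S_K\preceq Y$.

**The function $V$.** Let $\Sigma=\sum_{k\ge0}A_*^k(A_*^\top)^k\succeq I$ and $\gamma=1-1/\|\Sigma\|$. Then $A_*\Sigma A_*^\top=\Sigma-I\preceq\gamma\Sigma$. Define
$$V(K)=\operatorname{tr}\big(\Sigma(S_K-S)\big).$$
It is smooth, because $S_K$ solves a nonsingular linear system whose coefficients are polynomial in $K$.

(a) By (11), $\mathcal F_K(S)\succeq S$. Iterating gives
$$S_K-S\succeq\mathcal F_K(S)-S=(K-K^*)^\top G(K-K^*).$$
Hence $V(K)\ge\|S_K-S\|\ge\lambda_{\min}(G)\|K-K^*\|^2$. Also, $\theta(K)-\theta(K^*)$ is a fixed linear function of $S_K-S$. Both bounds follow.

(b) On a sublevel set, $K$ and $S_K$ are bounded by the preceding inequalities. Any sequence in it thus has a subsequence along which $(K,S_K)$ converges to some $(\tilde K,Y)$. In the limit, $Y\succeq S$ and $\mathcal F_{\tilde K}(Y)=Y$. By the stability test, $\tilde K$ is stabilizing. Hence $S_{\tilde K}=Y$, and $\tilde K$ lies in the sublevel set.

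(c) By the definition of $Q_K$, we have $K'=K_Y$ with $Y=S_K$. By (10), $\mathcal F_{K'}(S_K)\preceq\mathcal F_K(S_K)=S_K$. The stability test shows that $K'$ is stabilizing and $S_{K'}\preceq S_K$. Using (10) again and then (11),
$$S_{K'}=\mathcal F_{K'}(S_{K'})\preceq\mathcal F_{K'}(S_K)\preceq\mathcal F_{K^*}(S_K)=S+A_*^\top(S_K-S)A_*.$$
Therefore $V(K')\le\operatorname{tr}\big(A_*\Sigma A_*^\top(S_K-S)\big)\le\gamma V(K)$. ∎

### C Proof of Lemma 4

By Lemma 3, take $\lambda=1$. Order the monomials as $(x_1^2,x_1x_2,x_2^2,x_1u,x_2u,u^2)$, and let $\theta^\circ=(0,0,0,0,0,1)$. The positive constants $c_1,c_2,c_3$ and all constants in $O(\cdot)$ are independent of $\epsilon$, $N$, $q$, $p$ and $i$.

We use induction on $q$. Assume that $\|K_k\|\le\epsilon^3$ for $k\le q$. If $q\ge2$, assume also that $\|\hat\theta_{i(q-1)}-\theta^\circ\|\le\epsilon^3$ for both agents. This holds for $q=1$. Fix $i$, and write $t=(q-1)N+p$ and $\phi_p=\phi_i(t)$.

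**Step 1: The trajectory.** Put $\xi=X/\epsilon^2$, so that $\xi(t+1)=A\xi(t)+U(t)$, and let $\zeta(t)=\xi(t)-v_p$. This is consistent across windows, since $v_N=v_0=0$. We have $\zeta(0)=0$ and, in window $k\le q$,
$$\zeta(t+1)=(A+\epsilon^2K_k)\zeta(t)+\epsilon^2K_kv_p,\qquad\|A+\epsilon^2K_k\|\le\tfrac34.$$
The forcing term is $O(\epsilon^5)$ and vanishes for $p\ge6$. Hence, for $0\le p\le N$,
$$\xi(t)=v_p+O\big(\epsilon^5(\tfrac34)^p\big),\qquad X(t)=O\big(\epsilon^2(\tfrac34)^p\big),\qquad K_qX(t)=O\big(\epsilon^5(\tfrac34)^p\big).\tag{12}$$

**Step 2: The upper bound in (5).** At $p=0$ we have $X(t)=O(\epsilon^7)$, $u_i(t)=1+O(\epsilon^5)$ and $X(t+1)=O(\epsilon^2)$. Thus $\phi_0=\theta^\circ+O(\epsilon^4)$. For $p\ge1$ we have $u_i(t)=O(\epsilon(\frac34)^p)$, so $\phi_p=O(\epsilon^2(\frac34)^{2p})$. Therefore
$$\sum_p\|\phi_p\|^2\le M:=1+c_1\epsilon^4.$$
This gives the upper bound, and $\alpha M<1$ for small $\epsilon$.

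**Step 3: The lower bound in (5).** Let $w_p$, for $0\le p\le5$, be the value of $y(v_p,\nu_{p,i})-y(v_{p+1},0)$ at $\epsilon=1$. These six fixed vectors are linearly independent. To see this, take a form $f(x)+u\,\ell(x)+\kappa u^2$, with $f$ quadratic and $\ell$ linear, whose coefficients are orthogonal to all of them. At $\epsilon=1$ this means
$$f(v_p)-f(v_{p+1})+\nu_{p,i}\,\ell(v_p)+\kappa\nu_{p,i}^2=0.$$
Taking $p=1,0,2,3,4,5$ in that order gives, for either agent,
$$f(1,1)=0,\quad\kappa=0,\quad f(1,0)=0,\quad\ell(1,0)=0,\quad f(0,1)=0,\quad\ell(0,1)=0.$$
So the form is zero.

Now write $\phi_p=D\psi_p$, where $D=\operatorname{diag}(\epsilon^4,\epsilon^4,\epsilon^4,\epsilon^2,\epsilon^2,1)$ and
$$\psi_p=y(\xi(t),u_i(t))-y(\xi(t+1),K_{iq}X(t+1)).$$
By (12), $\psi_p=w_p+O(\epsilon^5)$ for $p=0,1$, and $\psi_p=\epsilon^2(w_p+O(\epsilon^3))$ for $2\le p\le5$. For small $\epsilon$, it follows that $\sum_p\psi_p\psi_p^\top\succeq c_2\epsilon^4I$. Hence
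$$\sum_p\phi_p\phi_p^\top\succeq c_2\epsilon^4D^2\succeq\mu I,\qquad\mu:=c_2\epsilon^{12}.$$

**Step 4: The estimate.** Let $e_p$ be the value of $\hat\theta_i-\theta^\circ$ after $p$ steps of the window. It obeys Lemma 1 with
$$r_p=g_i(t)-\phi_p^\top\theta^\circ=\epsilon^6x_i(t)^2+\big(K_{iq}X(t+1)\big)^2.$$
By (12), $\sum_pr_p^2=O(\epsilon^{20})$.

If $q=1$, then $g_i(0)=1$, and the first step gives $\hat\theta_i=\alpha\phi_0$. Hence $\|e_1\|\le\epsilon^3/2+O(\epsilon^4)$, and Lemma 1(a) gives $\|e_N\|\le\epsilon^3$ for small $\epsilon$.

If $q\ge2$, Lemma 1(b) gives, for small $\epsilon$,
$$\|e_N\|^2\le(1-c_3\epsilon^{12})\epsilon^6+O(\epsilon^{20})\le\epsilon^6.$$

**Step 5: The next controller.** In both cases $\|\hat\theta_{iq}-\theta^\circ\|\le\epsilon^3$. The associated matrix thus has $H_{22}\ge1-\epsilon^3$ and $\|H_{21}\|\le\epsilon^3/2$. So $K_{q+1}$ is defined, and
$$\|K_{q+1}\|\le\frac{\sqrt2\,\epsilon^3}{2(1-\epsilon^3)}\le\epsilon^3.$$
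This closes the induction. Steps 2 and 3 then establish Assumptions 4 and 5 in every window. ∎
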